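\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ev}{{\mathcal E}}
\newcommand{\Ce}{{\mathcal C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\lmax}{\lambda^\epsilon_{max}}
\numberwithin{equation}{section}

\title{Large deviations for Wishart processes\\ below a moving wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real or complex Wishart process started from $0$, whose size $m$ and integer dimension tend to infinity proportionally. We compute, at speed $m^2$, the probability that the largest eigenvalue stays below an arbitrary positive lower semicontinuous curve during a bounded time interval. The rate is an integrated Legendre transform of an explicit deformation of the Laplace exponent of the squared Bessel process. It governs a weak large deviation principle for the path of the largest eigenvalue. The proof solves the complex Burgers equation with walls by rational functions and uses convex duality. As an application, we obtain the exact cubic rate of the joint lower tail of the Airy$_2$ process at any finite number of times.
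\end{abstract}

\section{Introduction}
Let $W$ be a $d\times m$ matrix of independent real ($\beta=1$) or complex ($\beta=2$) Brownian motions started from $0$, with $E|W_{ij}(t)|^2=t$. The Wishart process $X^\epsilon_t=\epsilon^2W_t^*W_t$, $t\le T$, is a weak solution (see Bru \cite{Bru}) of
$$dX^\epsilon_t=\epsilon\big(\sqrt{X^\epsilon_t}\,d{\bf B}_t+d{\bf B}^*_t\sqrt{X^\epsilon_t}\big)+\epsilon^2d\;I_m\,dt,\quad X^\epsilon_0=0,$$
where ${\bf B}$ is an $m\times m$ Brownian matrix. Its largest eigenvalue is denoted by $\lmax(t)$.

For $\beta=1$, fixed $m$ and $\epsilon^2d=\delta$, Donati-Martin \cite{DM} proved a large deviation principle (LDP) for $X^\epsilon$ as $\epsilon\to0$. She deduced a LDP for $\lmax$, whose rate at a path $f$ is
$${\cal F}(f)+(m-1)\inf_{y\le f}{\cal F}(y),\qquad {\cal F}(y)=\frac18\int_0^T\frac{(\dot y-\delta)^2}{y}\,dt .$$
The second term is an obstacle problem: $f$ acts as a moving wall on all the other eigenvalues. Since $m$ is fixed, they do not interact at this scale. We solve the wall problem in the regime of random matrix theory, where they do:
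\begin{equation}\label{regime}
\epsilon\to0,\quad\epsilon^2m\to\gamma,\quad\epsilon^2d\to\delta,\qquad0<\gamma\le\delta,\quad\alpha:=\delta-\gamma .
\end{equation}

For a wall at a single time, the rate comes from a Coulomb gas computation, see \cite{DeM}, \cite{VMB} and the recent paper \cite{WZ}. For non-intersecting Brownian paths, flat walls \cite{FMS} and square root walls \cite{GLMS} have been treated by free fermion methods. The upward deviations of the top path of a Hermitian Brownian motion have speed $m$ and were obtained by Donati-Martin and Ma\"{\i}da \cite{DMM}. The large deviations of the spectral measure process (\cite{CG}, \cite{GZ}, \cite{GH}) lead, for a general wall, to a nonlinear free boundary problem for a space-time density. We do not know of an earlier formula for its value, even for walls at two times.

\medskip
Let $\nu$ be a measure with masses $\nu_l>0$ at times $0<t_1<\dots<t_n\le T$. For $0<s_1<\dots<s_n$, define two vectors and a symmetric matrix by
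$$u_l=\sqrt{\nu_ls_l},\quad v_l=t_l\sqrt{\nu_l/s_l},\quad M_{kl}=u_ku_l\,\frac{t_k-t_l}{s_k-s_l}\ \ (k\ne l),\quad M_{ll}=0 .$$
With $R=\sum_{j\ge0}M^j$, set $U=1+u\cdot R(u+v)$ and $V=1+v\cdot R(u+v)$, which may be infinite, and
\begin{equation}\label{Lambda}
\Phi(\nu,s)=\gamma\ln U+\delta\ln V,\qquad\Lambda_{\gamma,\delta}(\nu)=\inf_s\Phi(\nu,s),\qquad\Lambda_{\gamma,\delta}(0)=0 .
\end{equation}
This minimization is a convex problem in $(\ln s_l)$. For $f:[0,T]\to[0,\infty]$, let
\begin{equation}\label{rate}
\Lambda^*_{\gamma,\delta}(f)=\sup_\nu\Big(\Lambda_{\gamma,\delta}(\nu)-\int f\,d\nu\Big),\qquad I(f)=\int_0^\gamma\Lambda^*_{r,r+\alpha}(f)\,dr,
\end{equation}
where $\nu$ runs over the finitely supported non-negative measures on $(0,T]$. Our main theorem reads:

\begin{theo}\label{main}
Assume \eqref{regime}, with $d$ and $m$ integers and $\beta\in\{1,2\}$.
\begin{itemize}
\item[i)] For every lower semicontinuous $f:[0,T]\to(0,\infty]$,
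$$\lim_{\epsilon\to0}\epsilon^4\ln P\big(\lmax(t)\le f(t)\mbox{ for all }t\le T\big)=-\frac\beta2\,I(f).$$
\item[ii)] In the space $C_0([0,T];\R_+)$ of continuous paths started from $0$, with the uniform norm, $\lmax$ satisfies a weak LDP in scale $\epsilon^4$, with the convex rate function $\frac\beta2I$.
\end{itemize}
\end{theo}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Weak means that the upper bound is stated for compact sets. There is no exponential tightness in this scale, because an upward excursion only costs $e^{-O(m)}$.
\item For $\gamma=\delta=1$ and a wall of height $a\le4$ at time $1$ only, $\Lambda_{r,r}(\nu)=2r\ln(1+2\nu)$, and we find the formula of \cite{VMB}:
\begin{equation}\label{one}
I=\ln\frac4a-\frac32+\frac a2-\frac{a^2}{32}.
\end{equation}
\item For $\gamma=0$, \eqref{Lambda} equals $-2\ln E\exp(-\frac12\int Y\,d\nu)$, where $Y$ is a squared Bessel process of dimension $\delta$ started from $0$ (see (A.2)). Thus \eqref{rate} deforms the Cram\'er transform of \cite[Section 4]{DM}.
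\end{enumerate}

Walls close to the edge of the spectrum lead to the stationary Airy$_2$ process ${\cal A}$. For $\tau_1<\dots<\tau_n$, $\sigma_1<\dots<\sigma_n$, $c\in\R_+^n$ and $g\in\R^n$, set
$${\cal H}(c,\sigma;g)=\sum_lc_l\big(g_l+(\sigma_l-\tau_l)^2\big)+\sum_{k\ne l}c_kc_l\frac{\tau_k-\tau_l}{\sigma_k-\sigma_l}-\Big(\sum_lc_l\Big)^2 .$$
For real $y$, we write $g-y$ for the vector $(g_l-y)$.

\begin{theo}\label{airy}
For all $n\ge1$, $\tau_1<\dots<\tau_n$ and $g\in\R^n$,
$$\lim_{L\to\infty}L^{-3}\ln P\big({\cal A}(\sqrt L\,\tau_l)\le-Lg_l,\ l=1,\dots,n\big)=-I_{\rm Ai}(g),$$
where $\displaystyle I_{\rm Ai}(g)=\int_0^\infty\sup_c\,\inf_\sigma\,{\cal H}(c,\sigma;g-y)\,dy$.
\end{theo}

For $n=1$ this is the Tracy--Widom exponent $g_+^3/12$. The LDP for the Airy points at one time is due to Zhong \cite{Zh}. Hydrodynamic large deviations for the Airy lines are studied in \cite{HLD}, and parabolic walls in \cite{QR}; these two papers are not used here.

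Several ideas in the proofs have earlier sources. Optimal spectral paths were described by a complex Burgers equation by Matytsin \cite{Mat} and Guionnet \cite{Gui}. Algebraic curves with hard edges, and the differentiation of the free energy by residues, appear for two-matrix models in Eynard \cite{Ey} and Bertola \cite{Be}. Convex stochastic control was applied to large matrices by Dabrowski \cite{Da}. The comparison of line ensembles is in the spirit of \cite{CH} and \cite{AH}.

Section 2 collects some Gaussian estimates. In Section 3, we construct the optimal spectral path for a wall with finitely many points. Theorem \ref{main} is proved in Section 4. Section 5 describes the conditioned spectrum and proves Theorem \ref{airy}.

\section{Gaussian estimates}
Set $Z=\epsilon W$, so that $\lmax(t)=\Vert Z_t\Vert^2$ for the operator norm. On $d\times m$ matrices we also use
$$\langle Y_1,Y_2\rangle=\epsilon^2\,{\rm Re}\tr(Y_1^*Y_2),\qquad|Y|^2=\langle Y,Y\rangle .$$
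Let $\Ev(f)=\{\Vert Z_t\Vert^2\le f(t),\ t\le T\}$. Let $\underline J(f)$ and $\overline J(f)$ be the lower and upper limits of $-\frac2\beta\epsilon^4\ln P(\Ev(f))$, and write $J(f)$ when they agree. We call $f$ a {\it finite wall} if it has values in $(0,\infty)$ on a finite set $F\subset(0,T]$ and is infinite elsewhere.

For an interval ${\cal T}$ of length $h$, let $\osc({\cal T})=\sup_{s,t\in{\cal T}}\Vert Z_t-Z_s\Vert$. Since $E\Vert Z_1\Vert^2$ is bounded, Doob's inequality and Gaussian concentration give a constant $C_1$ such that
\begin{equation}\label{osc}
P\big(\osc({\cal T})>C_1\sqrt h+z\big)\le\exp\big(-z^2/(2h\epsilon^2)\big).
\end{equation}
By Royen's theorem \cite{Ro}, closed symmetric convex sets are positively correlated under a centered Gaussian measure. Hence, for a finite wall $f$ and finitely many intervals ${\cal T}_i$ of lengths $h_i$,
\begin{equation}\label{gci}
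P\big(\osc({\cal T}_i)\le2C_1\sqrt{h_i}\mbox{ for all }i\ \big|\ \Ev(f)\big)\to1 .
\end{equation}
For a centered Gaussian vector $G$ in $\R^N$, a Borel set ${\cal K}$ and $0<\theta\le1$, a change of variables gives
\begin{equation}\label{dil}
P(G\in\theta{\cal K})\ge\theta^NP(G\in{\cal K}).
\end{equation}
For a finite wall, we obtain
\begin{equation}\label{scal}
\overline J(\theta f)\le\overline J(f)+|F|\,\gamma\delta\ln(1/\theta).
\end{equation}
Moreover $\overline J(f)=0$ if $f(t)>t(\sqrt\gamma+\sqrt\delta)^2$ on $F$, since this is the limit of $\lmax(t)$. In particular $\overline J$ is finite on finite walls.

\begin{lem}\label{thick}
Let $f$ be a finite wall. Let $\Ev_\sigma(f)$ be the event that each $Z_t$, $t\in F$, is within $|\cdot|$-distance $\sigma$ of a matrix of operator norm at most $\sqrt{f(t)}$. Then
$$\lim_{\sigma\to0}\limsup_{\epsilon\to0}\epsilon^4\ln\frac{P(\Ev_\sigma(f))}{P(\Ev(f))}=0 .$$
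\end{lem}
{\bf Proof:} Let ${\cal K}$ be the set of the $(Y_t)_{t\in F}$ with $\Vert Y_t\Vert^2\le f(t)$. By the dual Sudakov inequality \cite[Section 3.3]{LT}, a Euclidean ball of radius $\varrho$ is covered by $\exp(C\varrho^2\theta^{-2}(E\Vert G\Vert_{\cal K})^2)$ translates of $\theta{\cal K}$, where $G$ is a standard Gaussian vector. Here $\varrho=\sigma\sqrt{|F|}/\epsilon$ and $E\Vert G\Vert_{\cal K}\le C/\epsilon$. So $\Ev_\sigma(f)$ is covered by $\exp(C\sigma^2\theta^{-2}\epsilon^{-4})$ translates of $(1+\theta){\cal K}$. By Anderson's inequality and \eqref{dil}, each has probability at most $(1+\theta)^{\beta|F|md}P(\Ev(f))$. Take $\theta=\sqrt\sigma$. $\Box$

\section{The optimal path}
We fix $0<\gamma\le\delta$ and a measure $\nu$ as in \eqref{Lambda}, allowing $n=0$. We set $t_0=s_0=0$ and $t_{n+1}=s_{n+1}=\infty$, and we omit the indices of $\Lambda$.

\subsection{The function $\Lambda$}
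\begin{lem}\label{convex}
$\Phi(\nu,\cdot)$ is convex in $\vartheta=(\ln s_l)$. It has a unique minimizer $s(\nu)$, which is smooth in $(\nu_1,\dots,\nu_n,\gamma,\delta)$.
\end{lem}
{\bf Proof:} For $k\ne l$,
$$M_{kl}=\frac{\sqrt{\nu_k\nu_l}\,|t_k-t_l|}{2\sinh(|\vartheta_k-\vartheta_l|/2)},$$
and $\ln\sinh$ is concave. So $U$ and $V$ have the form $\sum_ie^{\phi_i}$ with $\phi_i$ convex. The Hessian of $\ln\sum_ie^{\phi_i}$ dominates the covariance of the $\nabla\phi_i$ for the weights $e^{\phi_i}$. As $U$ contains the terms $1$ and $\nu_le^{\vartheta_l}$, the Hessian of $\Phi$ is positive definite.

By the Perron--Frobenius theorem, $\Phi$ is finite exactly on the open set $\{\Vert M\Vert<1\}$, which contains the points with large ratios $s_{l+1}/s_l$. It is lower semicontinuous, and tends to infinity when $s_1\to0$, $s_n\to\infty$ or $s_{l+1}/s_l\to1$. Its level sets are therefore compact, and the implicit function theorem concludes. $\Box$

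\medskip
When $\Phi(\nu,s)<\infty$, set $b=\gamma/U$, $\tilde b=\delta/V$, $w=R(u+v)$, $\tilde w=R(bu+\tilde bv)$, $e_l=u_lw_l$ and $\tilde e_l=u_l\tilde w_l$. All these quantities are positive. We introduce the rational functions
$$A_t(\zeta)=t+\zeta+\sum_le_l\frac{(t-t_l)\zeta}{\zeta-s_l},\qquad B_t(\zeta)=\tilde bt+b\zeta+\sum_l\tilde e_l\frac{(t-t_l)\zeta}{\zeta-s_l},$$
\begin{equation}\label{curve}
x_t=\frac{A_tB_t}{\zeta},\qquad p_t=\frac{\dot A}{A_t},\qquad H=\frac{\dot A\dot B}{\zeta}.
\end{equation}
Dots are derivatives in $t$, and primes on these functions are derivatives in $\zeta$. Note that $\dot A$ and $\dot B$ do not depend on $t$.

\begin{lem}\label{alg}
We have $e_l=\nu_lA_{t_l}(s_l)$, $\tilde e_l=\nu_lB_{t_l}(s_l)$ and
\begin{equation}\label{der}
\frac{\partial\Phi}{\partial\nu_l}=x_{t_l}(s_l),\qquad\frac{\partial\Phi}{\partial s_l}=\nu_l\,x_{t_l}'(s_l).
\end{equation}
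If $s=s(\nu)$, then $A_t\dot B-\dot AB_t=\alpha\zeta$, and therefore
\begin{equation}\label{ham}
\dot x_t=2x_tp_t+\alpha,\qquad\dot p_t=-p_t^2,\qquad x_tp_t^2+\alpha p_t=H .
\end{equation}
In this case $x_tp_t\to\gamma$ as $\zeta\to\infty$, and $x_0p_0\to\gamma$ as $\zeta\to0$.
\end{lem}
{\bf Proof:} In the $l$-th coordinates of $u+v+Mw$ and $bu+\tilde bv+M\tilde w$, replace $s_l$ by $\zeta$ while keeping $w,\tilde w,b,\tilde b$ fixed. We get $\sqrt{\nu_l/\zeta}\,A_{t_l}(\zeta)$ and $\sqrt{\nu_l/\zeta}\,B_{t_l}(\zeta)$. At $\zeta=s_l$ these equal $w_l$ and $\tilde w_l$, which gives the formulas for $e_l,\tilde e_l$. Since $dR=R\,dM\,R$,
\begin{equation}\label{dPhi}
d\Phi=w\cdot(b\,du+\tilde b\,dv)+\tilde w\cdot(du+dv)+\tilde w\cdot dM\,w .
\end{equation}
When only $(\nu_l,s_l)$ varies, this is the differential of the product of the two expressions above, that is of $(\nu_l,\zeta)\mapsto\nu_lx_{t_l}(\zeta)$ with the function $x_{t_l}$ frozen. This proves \eqref{der}.

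Let $s=s(\nu)$. A dilation of $s$ leaves $M$ unchanged, so \eqref{dPhi} gives $b\,u\cdot Ru=\tilde b\,v\cdot Rv$. It follows that $\tilde b+u\cdot\tilde w=\tilde bV=\delta$ and $b+v\cdot\tilde w=bU=\gamma$. Thus
$$\begin{array}{ll}
A_t\sim\zeta,\quad B_t\sim b\zeta,\quad\dot A\to U,\quad\dot B\to\delta&\quad(\zeta\to\infty),\\
A_0\sim V\zeta,\quad B_0\sim\gamma\zeta,\quad\dot A\to1&\quad(\zeta\to0).
\end{array}$$
The function $(A_t\dot B-\dot AB_t)/\zeta$ does not depend on $t$. Taking $t=0$, we see that it is regular at $0$. Taking $t=t_l$, its pole at $s_l$ is at most simple, with residue $A_{t_l}(s_l)\tilde e_l-e_lB_{t_l}(s_l)=0$. So it equals its value $\alpha$ at infinity. The other assertions follow. $\Box$

\medskip
For $t\ge0$, the poles of $x_t$ in $(0,\infty)$ are the $s_l$ such that $t_l\ne t$, and they are double. They cut $(0,\infty)$ into intervals. The {\it central interval} $\Ce_t$ is the one lying between the $s_l$ with $t_l<t$ and the $s_l$ with $t_l>t$. The others are the {\it side intervals}. On $\Ce_t$, all the terms of $A_t/\sqrt\zeta$ and $B_t/\sqrt\zeta$ are non-negative and log-convex in $\ln\zeta$. Hence, for $t>0$, $x_t$ has a single critical point $\zeta_+(t)$ in $\Ce_t$, a non-degenerate minimum, with value $\xi_+(t)>0$.

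From now on $s=s(\nu)$, unless stated otherwise. By \eqref{der}, $\zeta_+(t_l)=s_l$. We set
\begin{equation}\label{amu}
a_l=\xi_+(t_l)=\frac{\partial\Lambda}{\partial\nu_l},\qquad\mu_l=\frac12\nu_l^2s_l^2\,x_{t_l}''(s_l).
\end{equation}

\begin{lem}\label{kkt}
Let $f$ be a finite wall. The supremum $\Lambda^*_{\gamma,\delta}(f)$ is attained, and it is continuous in $(\gamma,\delta)$ and in the values of $f$ on $F$. For every maximizer $\nu$,
\begin{equation}\label{fit}
\xi_+\le f\ \mbox{ on }F,\qquad\xi_+=f\ \mbox{ on the support of }\nu .
\end{equation}
\end{lem}
{\bf Proof:} Adding points of zero mass does not change \eqref{Lambda}, so $\Lambda$ is upper semicontinuous on $\R_+^F$. The choice $s_l=(C(1+|\nu|))^{2l}$ gives $\Vert M\Vert\le1/2$, hence $\Lambda(\nu)\le C\ln(2+|\nu|)$. So the supremum is attained. It is finite and convex in $f$, hence continuous in $f$. It increases with $\gamma$ and $\delta$ and is homogeneous of degree one in $(\gamma,\delta,f)$, which gives joint continuity.

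The equality in \eqref{fit} follows from \eqref{amu}. Let $t\in F$ lie outside the support, and let $\nu^h$ be obtained by adding a mass $h$ at $t$. Let $s$ be any point with $\Phi(\nu,s)<\infty$, and give the new time a coordinate $\zeta\in\Ce_t$. The new values of $U,V$ are power series in $h$ with non-negative coefficients. They are thus at least $U+hU_1$ and $V+hV_1$, where $bU_1+\tilde bV_1=x_t(\zeta)$ by \eqref{der}. The function $\varphi(y)=\gamma\ln(1+y/\gamma)$ is subadditive and at most $\delta\ln(1+y/\delta)$. Therefore
$$\Phi(\nu^h,(s,\zeta))\ge\Phi(\nu,s)+\varphi\big(h\min_{\Ce_t}x_t\big),$$
with $x_t$ built from $(\nu,s)$. Apply this to the minimizer for $\nu^h$. Since $\limsup_{h\to0}\Lambda(\nu^h)\le\Lambda(\nu)$, its coordinates $s$ tend to $s(\nu)$. So $\Lambda(\nu^h)\ge\Lambda(\nu)+h\xi_+(t)-o(h)$, and maximality gives $\xi_+(t)\le f(t)$. $\Box$

\subsection{The spectral measure and the drift}
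In this subsection, $\alpha>0$.

\begin{lem}\label{roots}
For $t\ge0$ and $x\ge0$, the equation $x_t(\zeta)=x$ has exactly two roots in each side interval, and they are simple. For $t>0$ it has two more roots, which we call principal. There is $\xi_-(t)\in(0,\xi_+(t))$ such that the principal roots are negative for $x\le\xi_-(t)$, lie in $\Ce_t$ for $x\ge\xi_+(t)$, and are non-real otherwise.
\end{lem}
{\bf Proof:} a) For any real $t$, with $e_0=1$,
$$\frac{A_t(\zeta)}\zeta=1+\sum_{l=0}^n\frac{e_l(t-t_l)}{\zeta-s_l}.$$
The poles with positive residue lie to the left of those with negative residue. There is thus a zero in the interval just left of each pole of the first kind, and just right of each pole of the second kind. By degree, these are all the zeros. Hence $z=A_0/\dot A$ is real only on the real axis. Since $z\sim\zeta/U$ at infinity, it preserves the upper half plane. So $p_t=1/(t+z)$ satisfies
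\begin{equation}\label{pick}
{\rm Im}\,p_t<0\mbox{ on the upper half plane},\qquad p_t'<0\mbox{ on }\R\mbox{ outside the poles}.
\end{equation}
The same holds for $\dot B/B_t$. As $\alpha>0$, $A_t$ and $B_t$ have no common zero $\zeta\ne0$. Thus $x_t$ has two simple zeros in each side interval, and tends to $+\infty$ at its ends. For $t>0$, it also has two simple zeros in $(-\infty,0)$, and tends to $-\infty$ at the ends.

b) Fix $\zeta\in(s_i,s_{i+1})$. By \eqref{pick}, $t\mapsto x_t'(\zeta)/x_t(\zeta)$ has a negative derivative. The set $\{t\in\R:x_t(\zeta)>0\}$ is an interval or the complement of a bounded interval. In the second case $x_t'/x_t$ has the same finite limit at $t=\pm\infty$. So $x_t'(\zeta)$ vanishes at most once on this set.

Now $x_{t_i}'(\zeta)>0$, because $x_{t_i}$ is minimal at $s_i$ (for $i=0$, because $A_0/\zeta$ and $B_0/\zeta$ are positive and non-decreasing on $(0,s_1)$). Likewise $x_{t_{i+1}}'(\zeta)<0$ (for $i=n$, take $t$ large and use $H'(\zeta)<0$). Therefore the only possible zero belongs to $(t_i,t_{i+1})$, and there $\zeta\in\Ce_t$. So $x_t$ has no critical point with positive value in a side interval, which proves the first assertion.

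c) For $t>0$, the degree of $x_t$ is two more than twice the number of side intervals, so two roots remain. Let $\xi_-(t)$ be the maximum of $x_t$ on $(-\infty,0)$. Counting roots with multiplicity shows that it is attained at a single non-degenerate point $\zeta_-(t)$, and that $\xi_-(t)<\xi_+(t)$. $\Box$

\medskip
For $t>0$, let $\zeta(t,x)$ be the principal root in the upper half plane. By \eqref{pick},
\begin{equation}\label{rho}
\rho_t(dx)=-\frac1\pi\,{\rm Im}\,p_t(\zeta(t,x))\,1_{(\xi_-(t),\xi_+(t))}(x)\,dx
\end{equation}
is a positive measure. Let $\rho_0$ be the mass $\gamma$ at $0$. For $0\le t<t_l$, let $\zeta_l^1<\zeta_l^2$ be the roots of $x_t(\zeta)=x$ in $(s_l,s_{l+1})$. The drift is defined by
\begin{equation}\label{kdef}
\kappa_l(t,x)=-p_t(\zeta^1_l)-p_t(\zeta^2_l)-\frac2{t_l-t}-\frac\alpha x,\qquad k_t(x)=\sum_{l:\,t_l>t}\kappa_l(t,x).
\end{equation}

\begin{prop}\label{path}
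\begin{itemize}
\item[i)] $\kappa_l$ is negative and real analytic on $[0,t_l)\times[0,\infty)$. It is bounded when $t$ stays away from $t_l$.
\item[ii)] $\rho_t$ has mass $\gamma$ and is weakly continuous in $t\ge0$, with supports bounded on $[0,T]$.
\item[iii)] For $t\in(t_j,t_{j+1})$, $\phi$ a polynomial and $x\ge0$,
\begin{equation}\label{fwd}
\frac d{dt}\rho_t(\phi)=\rho_t\big((\alpha+2xk_t)\phi'\big)+\iint\frac{x\phi'(x)-y\phi'(y)}{x-y}\,\rho_t(dx)\rho_t(dy),
\end{equation}
\begin{equation}\label{bwd}
\partial_tk_t+\partial_x\Big(xk_t^2+\alpha k_t+2\int\frac{xk_t(x)-yk_t(y)}{x-y}\,\rho_t(dy)\Big)=0 .
\end{equation}
\item[iv)] As $t\uparrow t_l$, $\ \int x\,\kappa_l\,d\rho_t\to-\mu_la_l$ and $\int\sqrt x\,\kappa_l\,d\rho_t\to-\mu_l\sqrt{a_l}$.
\end{itemize}
\end{prop}
{\bf Proof:} i) Let $\eta=t_l-t>0$. We have $1+\eta p_t=A_{t_l}/A_t$ and, by \eqref{ham},
$$x_{t_l}=x_t(1+\eta p_t)^2+\alpha\eta(1+\eta p_t).$$
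So, if $\zeta\in\Ce_{t_l}$ and $x_t(\zeta)=x>0$,
\begin{equation}\label{quad}
p_t(\zeta)+\frac1\eta+\frac\alpha{2x}=\pm\frac{D(\zeta)}{2x\eta},\qquad D(\zeta)=\sqrt{\alpha^2\eta^2+4x\,x_{t_l}(\zeta)},
\end{equation}
with the sign of $A_t(\zeta)$. This sign is negative at $\zeta_l^1$ and positive at $\zeta_l^2$, hence
\begin{equation}\label{kform}
\kappa_l(t,x)=\frac{2\big(x_{t_l}(\zeta_l^1)-x_{t_l}(\zeta_l^2)\big)}{\eta\big(D(\zeta_l^1)+D(\zeta_l^2)\big)}.
\end{equation}
This is analytic up to $x=0$ by Lemma \ref{roots}. It is negative because $x_{t_l}$ increases on $(s_l,s_{l+1})$. By \eqref{pick}, $p_t(\zeta^1_l)$ and $p_t(\zeta^2_l)$ are monotone in $x>0$, with limits $1/(t-t_l)$ and $1/(t-t_{l+1})$ at infinity. This gives the bound.

ii) Let $t>0$ belong to $[t_j,t_{j+1})$. When $x$ describes $[\xi_-,\xi_+]$, the principal roots describe a Jordan curve $\Gamma_t$, which meets $\R$ only at $\zeta_\pm(t)$. For complex $x\notin[\xi_-,\xi_+]$, no root of $x_t(\zeta)=x$ is on $\Gamma_t$. Set
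$$G_t(x)=\sum_{\mbox{\scriptsize roots outside }\Gamma_t}p_t(\zeta)+\sum_{l>j}\Big(\frac2{t_l-t}+\frac\alpha x\Big).$$
This function is holomorphic off $[\xi_-,\xi_+]$, except perhaps at $0$. At a zero of $A_t$ we have $x_tp_t=-\alpha$, hence $x_t'=-\alpha z'<0$. So the negative zero of $A_t$ is inside $\Gamma_t$, and the poles due to the $n-j$ outer zeros are cancelled by the terms $\alpha/x$. Thus $G_t$ is regular at $0$.

As $x\to\infty$, one outer root tends to infinity and contributes $\gamma/x+O(x^{-2})$. The others form pairs $s_l+O(x^{-1/2})$, $l>j$, so $G_t$ is bounded. For $x\to+\infty$, the two roots of a pair have opposite signs in \eqref{quad}, and $x_{t_l}(\zeta)=a_l+O(1/x)$ at both. Therefore $G_t(x)=\gamma/x+O(x^{-3/2})$.

For $x$ near the cut $[\xi_-,\xi_+]$, the $2(n-j)+1$ outer roots are the $\zeta_l^1,\zeta_l^2$, $l>j$, and one principal root $\zeta$. Hence
\begin{equation}\label{split}
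G_t(x)+k_t(x)=p_t(\zeta),\qquad x_t(\zeta)=x .
\end{equation}
Since $x_t'(\zeta)>0$ when $x>\xi_+$, this root is in the upper half plane when $x$ is. So $-\frac1\pi{\rm Im}\,G_t(x+i0)$ is the density \eqref{rho}. At the ends of the cut, $G_t=O(|x-\xi_\pm|^{-1/2})$. Cauchy's formula now gives $G_t(x)=\int\rho_t(dy)/(x-y)$, and $\rho_t$ has mass $\gamma$.

The non-real roots are simple, so they are continuous in $t$, also across $t_l$. As the mass is constant, Scheff\'e's lemma gives the continuity of $\rho_t$ for $t>0$. Finally $\xi_+(t)\le x_t(\zeta)$ for every $\zeta\in\Ce_t$. This shows that $\xi_+$ is upper semicontinuous and tends to $0$ at $t=0$.

iii) By \eqref{ham} and \eqref{split}, $q=G_t+k_t$ solves the Burgers equation $\partial_tq+\partial_x(xq^2+\alpha q)=0$ around the cut. Its left side is the sum of the left side of \eqref{bwd}, which is holomorphic near the cut, and of
$$\partial_tG_t+\partial_x\Big(xG_t^2+\alpha G_t+2\int\frac{yk_t(y)}{x-y}\,\rho_t(dy)\Big),$$
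which is holomorphic off the cut and vanishes at infinity. By Liouville's theorem, both are zero. The first identity extends to $x\ge0$ by analyticity. The second, integrated against $\phi$ around the cut, is \eqref{fwd}.

iv) For $t\in(t_j,t_{j+1})$, integrate $xq^2+\alpha q=H$ around the cut:
$$\gamma^2+\alpha\gamma+2\int xk_t\,d\rho_t=\frac1{2\pi i}\oint_{\Gamma_t}H\,dx_t=\sum_{i=0}^j\Res_{s_i}H\,dx_t .$$
Each residue is a polynomial in $t$. Since $H\sim a_l\nu_l^2s_l^2(\zeta-s_l)^{-2}$, the right side jumps at $t_l$ by $\Res_{s_l}H\,dx_{t_l}=2a_l\mu_l$. On the left side, the terms $\kappa_i$, $i>l$, are continuous at $t_l$. This gives the first limit.

For fixed $K>\nu_ls_l$ and $\eta=t_l-t\to0$, $A_t$ and $B_t$ are positive at $s_l+K\eta$, and $x_t(s_l+K\eta)\to a_l(1-\nu_ls_l/K)^2$. So $\zeta_l^2=s_l+O(\eta)$ uniformly for $x$ in a compact subset of $[0,a_l)$, and there $\sqrt x\,\kappa_l=O(\eta)$ by \eqref{kform}. Since $\limsup\xi_+(t)\le a_l$, the negative measure $\sqrt x\,\kappa_l\,\rho_t$ concentrates at $a_l$. The second limit follows from the first. $\Box$

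\section{Proof of Theorem \ref{main}}
We assume $\alpha>0$ until Subsection 4.5. The cost of the path associated with $\nu$ is
$$S=\int_0^T\!\!\int x\,k_t(x)^2\,\rho_t(dx)\,dt .$$

\subsection{The controlled process}
Since $k_t$ is singular just before $t_l$, we switch it off between $t_l^-=t_l-\eta_l$ and $t_l$, with $\eta_l>0$ small. Set $t_{n+1}^-=T$ and $\hat Z_0=0$. On each interval $[t_j,t_{j+1}^-]$ we solve
\begin{equation}\label{ctrl}
d\hat Z_t=\epsilon\,dW_t+h_t\,dt,\qquad h_t=\hat Z_t\,k_t(\hat Z_t^*\hat Z_t).
\end{equation}
We put $h=0$ on $(t_l^-,t_l)$. The matrix $\hat Z_{t_l}$ has the singular vectors of $\hat Z_{t_l^-}$, and its squared singular values are the images of those of $\hat Z_{t_l^-}$ by a map $\psi_l$. We choose $\psi_l:\R_+\to[0,a_l]$ continuous, non-decreasing, zero at $0$, and carrying $\rho_{t_l^-}$ to $\rho_{t_l}$.

As $k$ is bounded on these intervals, Gronwall's lemma gives $\sup_t\Vert\hat Z_t\Vert\le C_\eta(1+\sup_t\Vert\epsilon W_t\Vert)$. This supremum thus has bounded moments, and is below a constant $\sqrt{L_\eta}$ with probability tending to $1$. We multiply the $\kappa_l$ by a smooth cutoff $0\le\chi\le1$ with compact support, equal to $1$ on $[0,L_\eta+1]$. The bound is unchanged, and \eqref{ctrl} has a strong solution. Let $\rho^\epsilon_t$ give mass $\epsilon^2$ to each eigenvalue of $\hat Z_t^*\hat Z_t$.

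\begin{lem}\label{lln}
On each $[t_j,t_{j+1}^-]$, $\rho_t^\epsilon\to\rho_t$ in probability as $\epsilon\to0$. Moreover $h_t$ is the sum of a square integrable martingale and of $\int_{t_j}^to_s\,ds$, where $E\int|o_s|^2ds\to0$.
\end{lem}
{\bf Proof:} Let $\lambda_i$ be the eigenvalues of $Z^*Z$. The generator ${\cal G}$ of $\epsilon W$ satisfies
$${\cal G}\tr\phi(Z^*Z)=\epsilon^2\sum_i\Big((d-m)\phi'(\lambda_i)+\big(\tfrac2\beta-1\big)\lambda_i\phi''(\lambda_i)+\sum_{i'}\frac{\lambda_i\phi'(\lambda_i)-\lambda_{i'}\phi'(\lambda_{i'})}{\lambda_i-\lambda_{i'}}\Big),$$
the diagonal quotients being derivatives. The drift $h$ adds $2\sum_i\lambda_ik_t(\lambda_i)\phi'(\lambda_i)$, and the martingale part of $\rho_t^\epsilon(\phi)$ has variance $O(\epsilon^4)$. So $\rho^\epsilon$ is tight, and its limit points are solutions of \eqref{fwd} supported in $[0,L_\eta]$. By induction on $j$ and the choice of $\psi_j$, they start from $\rho_{t_j}$. They equal $\rho$ by the uniqueness result (A.1).

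We have $h_t=\nabla{\cal V}_t(\hat Z_t)$ for the Hilbert--Schmidt structure, where ${\cal V}_t=\frac12\tr\phi_t(Z^*Z)$ and $\phi_t'=k_t$. By It\^o's formula, the drift of $h$ is the gradient of $\partial_t{\cal V}+\frac12\Vert\nabla{\cal V}\Vert_{HS}^2+{\cal G}{\cal V}$. It is therefore $\hat Z_t\,b^\epsilon_t(\hat Z_t^*\hat Z_t)$, where $b_t^\epsilon$ is the left side of \eqref{bwd} with $\rho_t^\epsilon$ in place of $\rho_t$, up to a uniformly vanishing error. The functions $b_t^\epsilon$ are bounded, and tend to $0$ uniformly on $[0,L_\eta]$ in probability. $\Box$

\medskip
Below, $o(1)$ denotes a quantity which vanishes when $\epsilon\to0$, then $\eta_1\to0$, then $\eta_2\to0$, and so on. For a random matrix $Y$, it refers to $E|Y|^2$. In this limit, $E\int|h|^2dt$ tends to $S$.

Let $Z^h_t=\epsilon W_t+\int_0^th_s\,ds$. On $[t_j,t_{j+1}^-]$, $Z^h-\hat Z$ is a constant $\Delta_j$, with $\Delta_0=0$ and
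$$\Delta_l-\Delta_{l-1}=\epsilon(W_{t_l}-W_{t_l^-})+\hat Z_{t_l^-}-\hat Z_{t_l}.$$
By Lemma \ref{lln} and the continuity of $\rho$,
\begin{equation}\label{reset}
\limsup_{\epsilon\to0}E|\Delta_l-\Delta_{l-1}|^2\le\varpi(\eta_l),\qquad\mbox{where }\varpi(0+)=0 .
\end{equation}

\subsection{The upper bound}
\begin{prop}\label{upper}
For every finite wall $f$ such that $F$ contains $t_1,\dots,t_n$,
$$\underline J(f)\ge S-2\sum_l\mu_l\sqrt{a_l}\,\big(\sqrt{f(t_l)}-\sqrt{a_l}\big).$$
In particular $S<\infty$.
\end{prop}
{\bf Proof:} Let $\Ev'$ be the part of $\Ev(f)$ where $\osc([t_l^-,t_l])\le2C_1\sqrt{\eta_l}$ for all $l$, and let $Q=P(\,\cdot\,|\Ev')$. By \eqref{gci}, $P(\Ev')\sim P(\Ev(f))$. By F\"ollmer's representation of the entropy (see \cite{Le}), there are a $Q$-Brownian matrix $\tilde W$ and an adapted drift $\bar h$ such that
$$Z_t=\epsilon\tilde W_t+\int_0^t\bar h_s\,ds,\qquad E_Q\int|\bar h|^2dt=-\frac2\beta\epsilon^4\ln P(\Ev').$$
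We build $\hat Z$, $h$ and $Z^h$ from $\tilde W$, and set $Y=Z-Z^h=\int_0^\cdot(\bar h-h)\,dt$. Then
\begin{equation}\label{pyth}
E_Q\int|\bar h|^2dt=E_Q\int|h|^2dt+2E_Q\int\langle h,dY\rangle+E_Q\int|\bar h-h|^2dt .
\end{equation}
Integrate by parts on each $[t_j,t_{j+1}^-]$. By Lemma \ref{lln}, and since $Y_0=0$ and $h=0$ after $t_n$,
$$E_Q\int\langle h,dY\rangle=\sum_{l=1}^nE_Q\big[\langle h_{t_l^-},Y_{t_l^-}\rangle-\langle h_{t_l},Y_{t_l}\rangle\big]+o(1).$$
The upper limit of $E_Q\int|\bar h|^2dt$ is $\overline J(f)<\infty$. So $Y_{t_l}-Y_{t_l^-}=o(1)$, and $Y_{t_l^-}=Z_{t_l^-}-\hat Z_{t_l^-}-\Delta_{l-1}$ is asymptotically bounded in $L^2$, uniformly in the $\eta_i$.

Let $\Pi_l$ be the part of $h_{t_l^-}$ due to $\kappa_l$. The $\kappa_i$, $i>l$, are continuous at $t_l$, and $\int|\psi_l(x)-x|\,d\rho_{t_l^-}\to0$. Hence $h_{t_l^-}-\Pi_l-h_{t_l}=o(1)$. The limit of $E_Q|\Pi_l|^2$ depends on $\eta_l$ only, so \eqref{reset} and the order of the limits give $E_Q\langle\Pi_l,\Delta_{l-1}\rangle=o(1)$. Therefore
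$$E_Q\int\langle h,dY\rangle=\sum_lE_Q\langle\Pi_l,Z_{t_l^-}-\hat Z_{t_l^-}\rangle+o(1).$$
Under $Q$, $\Vert Z_{t_l^-}\Vert\le\sqrt{f(t_l)}+2C_1\sqrt{\eta_l}$. Since $\kappa_l\le0$, the duality between the trace norm and the operator norm gives
$$\langle\Pi_l,Z_{t_l^-}-\hat Z_{t_l^-}\rangle\ge\int\Big(\big(\sqrt{f(t_l)}+2C_1\sqrt{\eta_l}\big)\sqrt x-x\Big)\kappa_l(t_l^-,x)\,\rho^\epsilon_{t_l^-}(dx).$$
By Proposition \ref{path} iv), the expectation of the right side is $-\mu_l\sqrt{a_l}(\sqrt{f(t_l)}-\sqrt{a_l})+o(1)$. We conclude by dropping the last term of \eqref{pyth}. $\Box$

\subsection{The lower bound}
\begin{prop}\label{lower}
If $f$ is a finite wall with $f\ge\xi_+$ on $F$, then $\overline J(f)\le S$.
\end{prop}
{\bf Proof:} For small $\eta_l$, $\hat Z_t$ is defined at each $t\in F$, and $\rho_t$ is supported in $[0,f(t)]$. Truncating the singular values of $\hat Z_t$ and using \eqref{reset}, we see that $Z^h_t$ is within $o(1)$ of a matrix of norm at most $\sqrt{f(t)}$. So the law $Q^h$ of $Z^h$ satisfies $Q^h(\Ev_\sigma(f))=1-o(1)$ for each $\sigma>0$. Its entropy with respect to the law of $Z$ is at most $\frac\beta2\epsilon^{-4}E\int|h|^2dt$ (see \cite{Le}). The entropy inequality gives
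$$Q^h(\Ev_\sigma(f))\,\ln\frac1{P(\Ev_\sigma(f))}\le\frac\beta{2\epsilon^4}E\int|h|^2dt+\ln2,$$
and Lemma \ref{thick} concludes. $\Box$

\medskip
By Lemma \ref{kkt} and the two propositions, $J(f)$ exists for every finite wall. It equals the cost $S$ of any $\nu$ satisfying \eqref{fit}.

\subsection{The value of the cost}
We fix $\alpha$ and $t_1,\dots,t_n$, and take $(\gamma,\delta)=(r,r+\alpha)$. Then $S$, $a_l$, $\mu_l$ and $\Psi=\Lambda-\sum_l\nu_la_l$ are functions of $(r,\nu)\in(0,\infty)^{1+n}$. All but $S$ are already known to be smooth.

\begin{lem}\label{thermo}
$dS=\Psi\,dr-\sum_l\mu_l\,da_l$.
\end{lem}
{\bf Proof:} a) We first show that the right side $\omega$ is closed. Let ${\bf d}$ be the differential in $(\zeta,r,\nu)$, and let $\hat B=B_t/\zeta$. Lemma \ref{alg} gives $p\,{\bf d}x=\dot A\,{\bf d}\hat B+\partial_t\hat B\,{\bf d}A-\alpha\,{\bf d}A/A$. So
$${\bf d}p\wedge{\bf d}x={\bf d}\dot A\wedge{\bf d}\hat B+{\bf d}(\partial_t\hat B)\wedge{\bf d}A,$$
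which does not depend on $t$. Let $\partial$ be a directional derivative in $(r,\nu)$. The rational differential
$$\Omega=(\partial p_t\;x_t'-\partial x_t\;p_t')\,d\zeta$$
is therefore independent of $t$, and its poles are among $0,\infty,s_1,\dots,s_n$.

At $0$ (with $t=0$) and at $\infty$, we can use $x$ or $1/x$ as a coordinate, and $xp\to r$. So these poles are at most simple, and the residue at $0$ is $\partial r$. At $s_l$, take $t=t_l$. Then $p=\nu_ls_l/(\zeta-s_l)+O(1)$, so $1/p$ is a coordinate, and $x=a_l+\mu_lp^{-2}+O(p^{-3})$ by \eqref{amu}. Thus
$$\Omega=-\big(\partial a_l+\partial\mu_l\,p^{-2}+O(p^{-3})\big)\,dp .$$
This gives the polar part of $\Omega$ at $s_l$, and $\partial\mu_l=\Res_{s_l}p_{t_l}\Omega$. A rational differential is determined by its polar parts, hence
$$\Omega=\Big(\frac{\partial r}\zeta+\sum_k\frac{\nu_ks_k\,\partial a_k}{(\zeta-s_k)^2}\Big)d\zeta,\qquad d\mu_l=\nu_l\,dr+\sum_kN_{lk}\,da_k,$$
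where $N_{lk}=\nu_ls_l\nu_ks_k/(s_l-s_k)^2$ for $k\ne l$. The matrix $N$ is symmetric. Using $\partial\Lambda/\partial\nu_l=a_l$, we get
$$\sum_ld\mu_l\wedge da_l=\sum_l\nu_l\,dr\wedge da_l=d\Psi\wedge dr,$$
that is $d\omega=0$.

b) For fixed $r$, $S(\nu)$ is the value of $J$ at the wall $(a_l(\nu))$. Apply Proposition \ref{upper} to $\nu$ and the wall of a nearby $\tilde\nu$, and then exchange their roles. We obtain that $S$ is differentiable in $\nu$, with differential $-\sum\mu_l\,da_l$. Since $\omega$ is closed,
\begin{equation}\label{const}
S(r_2,\nu)-S(r_1,\nu)-\int_{r_1}^{r_2}\Psi(r,\nu)\,dr
\end{equation}
does not depend on $\nu$. Replace $\nu$ by $\theta\nu$ and let $\theta\to0$. Then $\Phi/\theta$ tends to $\sum\nu_l(t_l+s_l)(\gamma+\delta t_l/s_l)$, locally uniformly. By convexity, the minimizers converge to $s_l=t_l\sqrt{\delta/\gamma}$, uniformly for $r\in[r_1,r_2]$. Hence $a_l\to t_l(\sqrt\gamma+\sqrt\delta)^2$ and $\Psi\to0$. By \eqref{scal}, $S\to0$. So \eqref{const} is zero. $\Box$

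\begin{prop}\label{finite}
$J(f)=I(f)$ for every finite wall.
\end{prop}
{\bf Proof:} Write $J_r$ for $J$ with parameters $(r,r+\alpha)$. By \eqref{scal}, $J_r(f)\to0$ as $r\to0$. For $r<r'\le\gamma$, the smaller matrix is a block of the larger one, so $J_r\le J_{r'}$. The other entries are independent of this block, their number is $O((r'-r)\epsilon^{-4})$, and they form a matrix whose norm is bounded with high probability. Making this norm small by \eqref{dil}, we get for $\theta<1$
$$J_{r'}(f)\le J_r(\theta f)+C_\theta(r'-r)\le J_r(f)+C\ln(1/\theta)+C_\theta(r'-r).$$
So $r\mapsto J_r(f)$ is continuous.

Fix $r$, and let $\nu$ be a maximizer for $\Lambda^*_{r,r+\alpha}(f)$. Apply Proposition \ref{upper} with this $\nu$ and the parameter $r'$. It bounds $J_{r'}(f)$ from below by a smooth function of $r'$, which equals $J_r(f)$ at $r'=r$. By Lemma \ref{thermo}, the derivative of this function at $r$ is
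$$\partial_rS+\sum_l\mu_l\,\partial_ra_l=\Psi=\Lambda^*_{r,r+\alpha}(f).$$
Thus the continuous function $\varphi(r)=J_r(f)-\int_0^r\Lambda^*_{y,y+\alpha}(f)\,dy$ satisfies $\varphi(r')\ge\varphi(r)-o(|r'-r|)$ at every $r$. The inequality for $r'>r$ shows that $\varphi$ is non-decreasing, and the one for $r'<r$ that it is non-increasing. Hence $\varphi=\varphi(0+)=0$. $\Box$

\subsection{General walls}
Proposition \ref{finite} extends to $\alpha=0$. Indeed $P(\Ev(f))$ decreases with $m$ and $d$, so we can compare with the parameters $(\gamma-\theta,\delta)$ and $(\gamma,\delta+\theta)$ and use the continuity in Lemma \ref{kkt}.

Let $f$ be as in Theorem \ref{main} i), and let $f_F$ be the finite wall equal to $f$ on a finite set $F\subset\{t>0:f(t)<\infty\}$. Choose increasing sets $F_i$ such that $\Lambda^*_{r,r+\alpha}(f_{F_i})\uparrow\Lambda^*_{r,r+\alpha}(f)$ for rational $r$. By monotonicity in $r$, this holds for almost every $r$. So $I(f)=\lim I(f_{F_i})\le\underline J(f)$.

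Conversely, let $0<\theta<1$. Cut $[0,T]$ into closed intervals of length $h$, where $2C_1\sqrt h\le(1-\sqrt\theta)\sqrt{\min f}$. Let $F$ contain one minimizer of $f$ in each interval, omitting $0$ and the points where $f=\infty$. If $\Ev(\theta f_F)$ occurs and all the oscillations are at most $2C_1\sqrt h$, then $\Ev(f)$ occurs. By \eqref{gci},
$$I(f)\le\underline J(f)\le\overline J(f)\le I(\theta f_F)\le I(\theta f).$$
In particular $I$ is finite on all such walls. The convex function $\theta\mapsto I(\theta f)$ is thus continuous on $(0,\infty)$, and $\theta\to1$ proves i).

We turn to ii). By \eqref{rate} and Fatou's lemma, $I$ is convex and lower semicontinuous. Let $f\in C_0([0,T];\R_+)$. The ball of center $f$ and radius $\eta$ lies below $f+\eta$, and $I(f+\eta)\uparrow I(f)$ as $\eta\downarrow0$. This gives the upper bound for small balls, hence for compact sets.

For the lower bound, fix $\eta'>0$ and consider three independent events:
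\begin{itemize}
\item the entry $Z_{11}$ stays within $\eta'$ of $\sqrt f$;
\item the other entries of the first row and column stay below $\epsilon\eta'$ in modulus;
\item the squared norm of the remaining block stays below $f+\eta'$.
\end{itemize}
The first two have probability at least $e^{-C/\epsilon^2}$. By i), the third has rate $\frac\beta2I(f+\eta')\le\frac\beta2I(f)$. If $\eta'$ is small, together they imply $\sup_t|\lmax(t)-f(t)|<\eta$. $\Box$

\section{Some applications}
\subsection{The conditioned spectrum}
\begin{prop}
Let $\gamma<\delta$, let $f$ be a finite wall, and let $\nu$ be a maximizer for $\Lambda^*_{\gamma,\delta}(f)$. Conditionally on $\Ev(f)$, for each $t\in(0,T]$, the empirical spectral measure of $X_t^\epsilon$ converges in probability to $\rho_t/\gamma$, where $\rho_t$ is given by \eqref{curve} and \eqref{rho}.
\end{prop}
{\bf Proof:} In \eqref{pyth}, the left side and the first term on the right both tend to $S$, and the second term is at least $o(1)$. So $E_Q\int|\bar h-h|^2dt=o(1)$, and $Z_t-\hat Z_t=o(1)$ under $Q$. The result follows from Lemma \ref{lln}, the Hoffman--Wielandt inequality for singular values, and \eqref{gci}. $\Box$

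\subsection{The lower tail of the Airy process}
We now prove Theorem \ref{airy}. Let ${\cal L}_1>{\cal L}_2>\dots$ be the parabolic Airy line ensemble, so that ${\cal A}(\tau)={\cal L}_1(\tau)+\tau^2$. Let $\lambda_1>\lambda_2>\dots$ be the eigenvalues of $X^\epsilon$ for $\beta=2$ and $d=m=\epsilon^{-2}$. For small $\theta>0$, we compare
$${\cal L}^N_j(\tau)=N^{-2/3}{\cal L}_j(N^{1/3}\tau),\qquad{\cal M}^N_j(\tau)=\frac{\sqrt{\lambda_j(1+2\theta\tau)}-2-2\theta\tau}{\theta^2},$$
where $N=2\theta^3m$ in the second ensemble. In both, the lines have variance $2/N$ per unit time. For ${\cal N}\in\{{\cal L},{\cal M}\}$, set
$$P^{\cal N}_N(g)=P\big({\cal N}_1^N(\tau_l)\le-\tau_l^2-g_l,\ l\le n\big).$$
With $N=L^{3/2}$, we must prove that $N^{-2}\ln P_N^{\cal L}(g)\to-I_{\rm Ai}(g)$.

\medskip
a) {\it The edge limit of the rate.} By Theorem \ref{main}, $N^{-2}\ln P_N^{\cal M}(g)$ tends to $-I_\theta(g):=-I(f)/(4\theta^6)$. Here $f$ is a finite wall on the times $t_l=1+2\theta\tau_l$, with
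$$f(t_l)=4t_l\big(1-\theta^2g_l+O(\theta^3)\big).$$
We show that $I_\theta(g)\to I_{\rm Ai}(g)<\infty$ as $\theta\to0$.

Write $\Lambda^*=\Lambda^*_{1,1}$, so that $I(f)=\int_0^1r\Lambda^*(f/r)\,dr$. By Royen's theorem and \eqref{one}, $I(f)\le C\theta^6$ for bounded $g$. Applying this to $(1-\theta^2)f$ and keeping only $r\ge1-\theta^2$, we get $\Lambda^*(f)\le C\theta^4$ for bounded $g$. A maximizer $\nu$ for $f$ satisfies $\theta^2\int f\,d\nu\le\Lambda^*((1-\theta^2)f)$, so its mass is $O(\theta^2)$. If $f(t_l)>4t_l$ for all $l$, then $I(f)=0$, hence $\Lambda^*(f)=0$.

Now put $r=1-\theta^2y$, $\nu_l=\theta^2c_l/t_l$ and $s_l=t_le^{2\theta(\sigma_l-\tau_l)}$. Then
$$u_l,\,v_l=\theta\sqrt{c_l}\,e^{\pm\theta(\sigma_l-\tau_l)},\qquad M_{kl}=\theta^2\sqrt{c_kc_l}\,\Big(\frac{\tau_k-\tau_l}{\sigma_k-\sigma_l}+O(\theta)\Big).$$
We have $U+V-2=(u+v)\cdot R(u+v)$, and both $U-1$ and $V-1$ equal $2\theta^2\sum c_l+O(\theta^3)$. Hence, locally uniformly in $(c,\sigma)$,
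$$r\ln(UV)-\int f\,d\nu=4\theta^4\,{\cal H}(c,\sigma;g-y)+O(\theta^5).$$
It follows that $r\Lambda^*(f/r)/(4\theta^4)\to\sup_c\inf_\sigma{\cal H}(c,\sigma;g-y)$. For the upper limit, extract a convergent sequence of the maximizers $c$, which are bounded, and insert a fixed $\sigma$. For the lower limit, fix $c$ and discard its zero coordinates. The functions of $\sigma$ are convex and their limit has compact level sets, so the minima converge. The integrand is bounded and vanishes for $y>\max g_l+1$, so dominated convergence gives the claim. Being convex and finite, $I_{\rm Ai}$ is continuous.

\medskip
b) {\it Gibbs properties.} We use two results of Corwin and Hammond \cite{CH}. First, given the $j$-th line of ${\cal L}^N$ on an interval and the end values of the lines above it, these lines are Brownian bridges conditioned to avoid each other and the $j$-th line. Second, this conditional law increases stochastically with the end values and with the floor.

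By \cite{KO}, the $\sqrt{\lambda_j}$ are two-dimensional Bessel processes, of variance $\epsilon^2/2$, conditioned not to collide. The bridge of such a process has a density proportional to $\exp(\frac{\epsilon^2}{16}\int x_t^{-2}dt)$ with respect to the positive Brownian bridge. So, if $\sqrt{\lambda_j}\ge1$ on a time interval of length at most $2$, the conditional law for ${\cal M}^N$ is within a factor $2$ of the Brownian one.

\medskip
c) {\it The position of a deep line.} Fix $\eta,y,\Theta>0$, and let $j\sim\frac2{3\pi}y^{3/2}N$. If $\theta$ is small enough, then for both ensembles, with probability tending to $1$,
\begin{equation}\label{typ}
\sup_{|\tau|\le\Theta}|{\cal N}^N_j(\tau)+\tau^2+y|\le\eta,\qquad{\cal N}_1^N(\pm\Theta)\le-\Theta^2+\eta .
\end{equation}
For ${\cal L}$, this follows from the uniform law of large numbers \cite[Theorem 1.5]{DV} and the stationarity of ${\cal A}$. For ${\cal M}$, it follows from the Marchenko--Pastur theorem, the convergence of $\lambda_1$, and \eqref{osc}.

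We claim that, given $\eta$ and $C_0$, we can choose $y$ such that for every $\Theta$ and all small enough $\theta$,
\begin{equation}\label{floor}
\limsup_{N\to\infty}N^{-2}\ln P\Big(\inf_{|\tau|\le\Theta}\big({\cal N}^N_j(\tau)+\tau^2\big)<-y-\eta\Big)\le-C_0 .
\end{equation}
At a fixed $\tau$, define depths by $z_i=-{\cal L}_i^N(\tau)-\tau^2$ for ${\cal L}$, and by $z_i=\theta^{-2}(1-\lambda_i(t)/4t)$, $t=1+2\theta\tau$, for ${\cal M}$. On bounded sets, the latter differs from $-{\cal M}^N_i(\tau)-\tau^2$ by $O(\theta)$. The law of the depths does not depend on $\tau$. The measure with mass $1/N$ at each $z_i$ has a limit, with density $\sqrt z/\pi$, resp. $\sqrt{z/(1-\theta^2z)}/\pi$.

This measure satisfies a LDP of speed $N^2$: see \cite[Theorem 1.1]{Zh} for ${\cal L}$, on bounded windows, and \cite[Section 5.5]{HP} for ${\cal M}$. The rate is at least the logarithmic energy ${\cal D}(\varsigma)=-\iint\ln|z-z'|\,d\varsigma\,d\varsigma$ of the deviation $\varsigma$ from the limit. In \cite{Zh}, one takes the lower limit of this energy over the deviations of total mass zero which approximate the given one on the window. For $\varsigma$ of total mass zero and $\phi$ Lipschitz with compact support, Plancherel's formula gives
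$$\varsigma(\phi)^2\le C\,{\cal D}(\varsigma)\iint\Big(\frac{\phi(z)-\phi(z')}{z-z'}\Big)^2dz\,dz' .$$
Take $\phi=1$ on $[0,y+\eta/4]$, $\phi=0$ outside $[-\eta/4,y+\eta/2]$, and $\phi$ linear in between. The double integral is at most $C\ln(2+y/\eta)$. If $z_j>y+\eta/2$, then $\varsigma(\phi)\le-\eta\sqrt y/(4\pi)+o(1)$. This event therefore has rate at least $c\eta^2y/\ln(2+y/\eta)$, which exceeds $C_0$ for large $y$.

We apply this bound on a grid of mesh $N^{-2}$. Between two grid points, the $j$-th line falls $\eta/4$ below both of its end values with probability at most $e^{-cN^3}$. For ${\cal M}$ this is \eqref{osc}. For ${\cal L}$, by b), the first $j$ lines dominate $j$ non-intersecting bridges which start and end at the lower of these two values. These bridges are the eigenvalues of a Hermitian Brownian bridge, to which the same Gaussian bound applies. This proves \eqref{floor}.

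\medskip
d) {\it Comparison.} Given $\eta$ and $C_0$, take $y$ as in c). Choose $\varkappa\in(1,2)$ so close to $1$ that $(1-\varkappa^{-1/3})y<\eta$ and $(\varkappa-1)\max_l(\tau_l^2+|g_l|+9\eta)<\eta$. Then choose $\Theta>\max|\tau_l|$ with $(\varkappa-1)\Theta^2>y+\eta$, and finally $\theta$ small.

Let ${\cal N}$ be one of the two ensembles and ${\cal N}'$ the other. The lines of
$$\tilde{\cal N}=\varkappa\,({\cal N}')^{\varkappa^2N}-4\eta$$
have variance $2/N$, like those of ${\cal N}^N$. Let $\ell(\tau)=-\tau^2-y-\eta$. Apply \eqref{typ} to $({\cal N}')^{\varkappa^2N}$, whose $j$-th line has depth $\varkappa^{-4/3}y$. With probability tending to $1$, we have $\tilde{\cal N}_j\le\ell$ on $[-\Theta,\Theta]$, and all the lines of $\tilde{\cal N}$ are below $\ell$ at $\pm\Theta$. Outside the event in \eqref{floor}, the first $j$ lines of ${\cal N}^N$ are above $\ell$. The boundary data are then ordered, and b) gives, for large $N$ and $g'\in\{g,\,g+5\eta\}$,
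$$P_N^{\cal N}(g')\le4\,P^{{\cal N}'}_{\varkappa^2N}(g'-5\eta)+e^{-(C_0-1)N^2}.$$
To keep $m$ an integer, we let $\varkappa$ depend on $N$ and converge to its chosen value; every large parameter is then allowed for ${\cal L}$.

Take $C_0>I_{\rm Ai}(g+5\eta)+2$. Using the inequality with $({\cal N},g')=({\cal L},g)$ and with $({\cal N},g')=({\cal M},g+5\eta)$, we find that for small $\theta$, all the limit points of $-N^{-2}\ln P_N^{\cal L}(g)$ lie between $I_\theta(g-5\eta)$ and $I_\theta(g+5\eta)$. By a), it remains to let $\theta\to0$ and then $\eta\to0$. $\Box$

\section{Appendix}
{\bf (A.1) On the uniqueness for equation \eqref{fwd}.}

\medskip\noindent
Let $\rho$ and $\tilde\rho$ be two continuous solutions on $[t_j,t_{j+1}^-]$, of mass $\gamma$, supported in $[0,L]$ and equal at $t_j$. Let $O_h$ be the complex $h$-neighborhood of $[0,L]$. Choose $h_0$ such that the $k_t$ are holomorphic and uniformly bounded on $O_{h_0}$. Let $n_t(h)$ be the supremum of $|(\rho_t-\tilde\rho_t)(\phi)|$ over the holomorphic $\phi$ with $|\phi|\le1$ on $O_h$.

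Equation \eqref{fwd} extends to these $\phi$ by approximation. It gives $(\rho_t-\tilde\rho_t)(\phi)=\int_{t_j}^t(\rho_s-\tilde\rho_s)(\phi_s)\,ds$, where
$$\phi_s(x)=(\alpha+2xk_s(x))\phi'(x)+\int\frac{x\phi'(x)-y\phi'(y)}{x-y}\,(\rho_s+\tilde\rho_s)(dy).$$
Let $h_0/2\le h'<h\le h_0$. On the boundary of $O_{h'}$ we have $|x-y|\ge h_0/2$. So Cauchy's estimate and the maximum principle give $|\phi_s|\le C/(h-h')$ on $O_{h'}$, and
$$n_t(h)\le\frac C{h-h'}\int_{t_j}^tn_s(h')\,ds .$$
After $i$ equal steps, $n_t(h_0)\le2\gamma\,(2Ci(t-t_j)/h_0)^i/i!$. This tends to $0$ if $t-t_j<h_0/(2eC)$. Repeating the argument covers the whole interval.

\vspace{.5cm}\noindent
{\bf (A.2) On the case $\gamma=0$.}

\medskip\noindent
The matrix $M$ is conjugate to $(M_{kl}\sqrt{s_l/s_k})$. The entries of this matrix are at least $\sqrt{\nu_k\nu_l}\,(t_l-t_k)_+$, and converge to these values when all the ratios $s_{l+1}/s_l$ tend to infinity. If also $s_1\to\infty$, then $v\cdot Rv\to0$. Hence
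$$\inf_sV=1+\sum_{j\ge1}\ \sum_{l_1<\dots<l_j}\nu_{l_1}\cdots\nu_{l_j}\,t_{l_1}(t_{l_2}-t_{l_1})\cdots(t_{l_j}-t_{l_{j-1}}).$$
This is the expansion in principal minors of $\det(I_n+(\nu_l\min(t_k,t_l))_{kl})$. The power $-\delta/2$ of this determinant is the Laplace transform in Remark 3.

\end{document}
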